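\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\st}{\mathsf{t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}

\title{Wait, then guarantee: explicit bailout costs and a duality gap for the controlled supercooled Stefan problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A central bank injects capital into a mean-field banking system with instantaneous default contagion of strength $\alpha>0$. It wants to keep the proportion of defaults before time $T$ below $\delta$ at least cost. This problem is due to Cuchiero, Reisinger and Rigger. We study it for integrable initial laws that do not collapse entirely at time zero.

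Suppose that the injection rate is not capped, and that the uncontrolled loss takes the value $\delta$ before $T$ and has no blow-up between that time and $T$. We prove that the unique optimal injection policy is to do nothing until the tolerance is used up and to guarantee all survivors from then on. This gives the minimal cost explicitly in terms of the uncontrolled supercooled Stefan problem. For positive tolerances reached before any blow-up, the policy is optimal for all horizons if and only if its spending rate never exceeds $1/(2\alpha)$.

For every finite cap $b$ and all $\delta$ in a non-empty interval $(\delta_b,1)$, we determine the minimal cost up to $o(1)$ as $T\to\infty$. The expansion is strictly concave in $\delta$, so the Lagrangian relaxation has a duality gap on long horizons. If the uncontrolled system never blows up, the gap converges to $\frac\alpha2(\delta-\delta_b)(1-\delta)$.
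\end{abstract}

\section{Introduction}

This paper asks how much capital is needed to limit defaults in a contagious banking system, and when it should be spent. We first recall the uncontrolled model and the control problem of Cuchiero, Reisinger and Rigger \cite{CRR}. We then discuss earlier work and describe our results.

\subsection{Default contagion and the supercooled Stefan problem}

In the model of \cite{HLS} (see also \cite{NS}), the equity of a representative bank satisfies
\begin{equation}\label{eq:unc}
X_t=X_{0-}+B_t-\Lambda_t,\qquad \tau=\inf\{t\ge0:X_t\le0\},\qquad \Lambda_t=\alpha L_t=\alpha\,\pp(\tau\le t).
\end{equation}
Here $B$ is a Brownian motion independent of $X_{0-}\ge0$, and $\alpha>0$ measures mutual exposure. This is the probabilistic form of the supercooled Stefan problem \cite{DNS}. The loss $L$ can jump, and we call a jump a \emph{blow-up}, with the convention $L_{0-}=0$.

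Equation \eqref{eq:unc} has a pointwise minimal solution \cite{CRS}, which we denote by $(X^\circ,\tau^\circ,\Lambda^\circ,L^\circ)$. Throughout, we assume
\begin{equation}\label{eq:standing}
\alpha>0,\qquad \E[X_{0-}]<\infty,\qquad L^\circ_0<1 .
\end{equation}
The initial law need not have a density. If it has a density $f$ with $\alpha\|f\|_\infty<1$, there are no blow-ups.

\subsection{The central agent's optimisation problem}

In \cite{CRR}, a central agent adds $\int_0^t\beta_s\,ds$ to the equity in \eqref{eq:unc}. The control $\beta$ is progressively measurable with values in $[0,b]$, and the probability space is part of the control. Let $L(\beta)$ be the loss of the resulting minimal solution, and let $C_T(\beta)=\E\int_0^T\beta_t\,dt$. The problem is to find
\begin{equation}\label{eq:primal}
C^\star_b(\delta,T)=\inf\big\{C_T(\beta):\ L_{T-}(\beta)\le\delta\big\}.
\end{equation}
We also consider $b=\infty$, where any non-decreasing injection process is allowed (Definition \ref{def:strategy}).

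The analysis in \cite{CRR} concerns the Lagrangian relaxation
\begin{equation}\label{eq:lagr}
V_T(\gamma)=\inf_\beta\big\{C_T(\beta)+\gamma L_{T-}(\beta)\big\},\qquad\gamma\ge0 .
\end{equation}
It recovers the value \eqref{eq:primal} exactly when
\[
\operatorname{gap}_T(\delta):=C_b^\star(\delta,T)-\sup_{\gamma\ge0}\big\{V_T(\gamma)-\gamma\delta\big\}
\]
vanishes. Whether it does is left open in \cite[Section 1.2]{CRR}. The experiments there suggest a gap for some $\delta$ in an example where the uncontrolled system blows up.

\subsection{Relation to the literature}

\subsubsection*{Control of contagious systems}

For \eqref{eq:lagr}, the paper \cite{CRR} proves existence of minimisers and a mean-field limit, and computes feedback controls for a regularised model. Hambly and Jettkant \cite{HJ} treat killing at a finite intensity, with common noise, and the passage to the singular model. Cardaliaguet, Jackson and Souganidis \cite{CJS} develop a Hamilton--Jacobi theory for mean field control with absorption. We are not aware of an earlier identification of an optimal policy or of the value in \eqref{eq:primal} for $\alpha>0$, with or without a cap.

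Optimal policies are known in some related problems. Tang and Tsai \cite{TT} solve Aldous's ``Up the River'' problem asymptotically. Their model has a fixed total drift and no contagion. Its scaling limit has an absorption phase followed by a phase without absorption, as does our optimal policy. Bayraktar, Guo, Tang and Zhang \cite{BGTZ} add contagion to that problem and study the order of magnitude of the number of survivors. Guo and Yan \cite{GY} solve a singular mean-field problem in which losses are redistributed among survivors and no outside capital is used. For a single firm, the alternative between never and always injecting capital is due to L{\o}kka and Zervos \cite{LZ}.

\subsubsection*{Comparison of solutions with blow-ups}

We use the first-moment identity behind the blow-up criterion of \cite{HLS}. At a jump this identity has a defect. The defect appears as an excess loss of energy in \cite{GNS}, and in the work of Blore and Hambly \cite{BH}, who compare ordered solutions through their first two moments. Our comparison principle replaces the moments by the solution of an adjoint equation, a device that is classical for the melting Stefan problem \cite{Ol}. The new point is a choice of adjoint function for which the jumps of both solutions contribute with the right sign. Postponing losses to a time grid, which we use to avoid regularity questions, is also used in \cite{GY}.

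\subsection{Contributions and findings}

Let $g_s$ be the centred Gaussian density of variance $s$, and let $W$ be an independent Brownian motion. The \emph{guarantee at time $\theta$} injects nothing up to $\theta$. Afterwards it gives each survivor the least capital that keeps its equity non-negative. Its loss is $L^\circ_\theta$, and it spends at the rate
\begin{equation}\label{eq:rate}
r_\theta(t)=\E\big[g_{t-\theta}(X^\circ_\theta);\,\tau^\circ>\theta\big]\quad(t>\theta),\qquad r_\theta(t)=0\quad(t\le\theta).
\end{equation}
Under \eqref{eq:standing}, our main results are the following.
\begin{itemize}
\item \emph{Exact solution without a cap} (Theorem \ref{thm:exact}). If $\theta<T$ and $L^\circ$ has no blow-up in $(\theta,T)$, then the guarantee at $\theta$ is the unique optimal injection policy for the tolerance $L^\circ_\theta$, and
\[
C^\star_\infty(L^\circ_\theta,T)=\E\big[(|W_{T-\theta}|-X^\circ_\theta)^+;\,\tau^\circ>\theta\big].
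\]
Any number of blow-ups up to time $\theta$ is allowed. To run this policy, the agent needs to know neither $\alpha$, nor $T$, nor the initial law.

\item \emph{A sharp criterion} (Theorem \ref{thm:super}). If $\theta>0$ and there is no blow-up in $[0,\theta]$, then the guarantee is optimal for all horizons if and only if $r_\theta\le1/(2\alpha)$. Otherwise, on long horizons, every nearly optimal uncapped strategy has a blow-up, although the guarantee would avoid one.

\item \emph{The minimal cost with a cap} (Theorem \ref{thm:long}). For every $b\in(0,\infty)$ there is $\delta_b<1$ such that, for $\delta\in(\delta_b,1)$ and $T\to\infty$,
\[
C_b^\star(\delta,T)=(1-\delta)\Big(\sqrt{\tfrac{2T}{\pi}}+\frac{\log(b^2T)}{2b}-\frac{2\mathsf G}{\pi b}\Big)+\alpha\delta-\frac\alpha2\delta^2-\E[X_{0-}]-D^\circ_\infty+o(1).
\]
Here $\mathsf G$ is Catalan's constant, and $D_\infty^\circ$ is the total shortfall of the banks that fail in the uncontrolled blow-ups. If there are no blow-ups, then $D^\circ_\infty=0$, and tolerances below $\delta_b$ are infeasible for large $T$.

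\item \emph{The duality gap} (Theorem \ref{thm:gap}). For every finite cap and every $\delta\in(\delta_b,1)$, there is a gap on all sufficiently long horizons. Blow-ups are therefore not needed for duality to fail. In their absence, the gap tends to $\frac\alpha2(\delta-\delta_b)(1-\delta)$, and minimisers of \eqref{eq:lagr} asymptotically save either no banks or as many as possible. Proposition \ref{prop:finite} gives initial laws with a gap on any given horizon, for large caps.
\end{itemize}
We do not solve the problem exactly when both $b$ and $T$ are finite. For $b=\infty$, we obtain only bounds on the value when $r_\theta$ exceeds $1/(2\alpha)$ before $T$, and we do not treat tolerances that $L^\circ$ jumps over.

\section{Optimal bailouts without a cap}

In this section we prove a comparison principle between an arbitrary strategy and the guarantee, and use it to decide when the guarantee is optimal.

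\subsection{The model setup}

Write $Y_t=X_{0-}+B_t$. For a control $\beta$ and a non-decreasing c\`adl\`ag $\ell:[0,\infty)\to[0,1]$, set
\[
\Gamma[\ell,\beta]_t=\pp\Big(Y_s+\int_0^s\beta_u\,du\le\alpha\ell_s\ \text{ for some }s\le t\Big).
\]
By \cite[Theorem 2.1]{CRR}, $L(\beta)$ is the increasing limit of the iterates $\Gamma^{(k)}[0,\beta]$, at its points of continuity. Hence
\begin{equation}\label{eq:supersol}
\Gamma[\ell,\beta]\le\ell\quad\Longrightarrow\quad L(\beta)\le\ell .
\end{equation}
It also follows that $L(\beta)$ is non-increasing in $\beta$, and that its restriction to $[0,t)$ depends only on the restriction of $\beta$ to $[0,t)$. In particular, $L(\beta)\le L^\circ$, and $L(\beta)$ is defined for controls on $[0,\infty)$.

A bank with $\tau^\circ>0$ has a positive probability of rising above $\alpha$, staying there up to any given time, and falling below zero shortly afterwards. So $L^\circ$ is strictly increasing and $L^\circ_t<1$ for all $t$.

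To treat finite and infinite caps together, we let the agent choose the closure time as well as the injections.

\begin{definition}\label{def:strategy}
A \emph{strategy} on $[0,T]$ is a pair $(K,\tau)$ on a filtered space carrying $X_{0-}$ and the Brownian motion $B$. Here $\tau$ is a stopping time with values in $[0,T]\cup\{\infty\}$. The process $K$ is adapted, non-decreasing and c\`adl\`ag, with $K_{0-}=0$, $K=K_{\cdot\wedge\tau}$ and $\E K_T<\infty$. With
\[
Z=Y+K,\qquad L_t=\pp(\tau\le t),\qquad\Lambda=\alpha L,\qquad X=Z-\Lambda,
\]
we require $X_t\ge0$ for all $t\in[0,T]$ with $t<\tau$. The cost is $C_t=\E K_t$. The strategy is \emph{$b$-capped} if $K$ has a density with values in $[0,b]$. We let $C^\star_\infty(\delta,T)$ be the infimum of $C_T$ over all strategies with $L_T\le\delta$.
\end{definition}

\begin{lemma}\label{lem:equiv}
For $b<\infty$, the value \eqref{eq:primal} is the infimum of $C_T$ over $b$-capped strategies with $L_T\le\delta$. In particular, $C_b^\star\ge C^\star_\infty$.
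\end{lemma}

\begin{proof}
Given $\beta$, take the default time of the minimal solution, replace it by $\infty$ if it is at least $T$, and stop the injections at default. This is a $b$-capped strategy with $L_T=L_{T-}(\beta)$ and cost at most $C_T(\beta)$.

Conversely, take a $b$-capped strategy with density $\beta$, and let $\sigma=\inf\{t:Z_t\le\Lambda_t\}$. By Girsanov's theorem, $Z$ falls strictly below $Z_\sigma$ immediately after $\sigma$. Since $\Lambda$ is non-decreasing, $\tau\le\sigma$ a.s.\ on $\{\sigma<T\}$. Thus \eqref{eq:supersol} applies to $\ell=L\one_{[0,T)}+\one_{[T,\infty)}$ and gives $L_{T-}(\beta)\le L_T$.
\end{proof}

For a strategy, define the surviving equity $\cE$, the \emph{shortfall} $D$, and a tail function $H$ by
\begin{gather*}
\cE_t=\E[X_t;\tau>t],\qquad D_t=\frac{\Lambda_t^2}{2\alpha}-\E[Z_\tau;\tau\le t],\\
H_t(y)=\pp(\tau>t,\,Z_t>y)+\frac{(\Lambda_t-y)^+}{\alpha},\qquad y\ge0.
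\end{gather*}
So $H_t$ is the tail of the probability measure obtained by spreading the failed banks uniformly over $[0,\Lambda_t]$. Optional stopping gives $\E Z_{t\wedge\tau}=\E X_{0-}+C_t$, which is the balance identity
\begin{equation}\label{eq:balance}
\E X_{0-}+C_t+D_t=\cE_t+\alpha L_t-\frac\alpha2L_t^2=\int_0^\infty H_t(y)\,dy .
\end{equation}
The next lemma explains the term shortfall. The variable $U$ in it is the level of $\Lambda$ at which a bank fails when each cascade is resolved in order of equity. Part (a) is one half of the physical jump condition; compare \cite{CRS}.

\begin{lemma}\label{lem:coupling}
Let $(\Lambda,\tau)$ be the minimal solution for a bounded control $\beta\ge0$. Put $Z=Y+\int_0^\cdot\beta_s\,ds$ and $\st(y)=\inf\{t:\Lambda_t\ge y\}$.
\begin{enumerate}[(a)]
\item If $0<x<\Delta\Lambda_t$, then $\alpha\,\pp(\tau\ge t,\ Z_t\le\Lambda_{t-}+x)\ge x$.
\item On an extension of the probability space there is a random variable $U$ such that
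\[
\pp(\tau<\infty,\,U\in dy)=\alpha^{-1}\one_{(0,\Lambda_\infty)}(y)\,dy
\]
and, on $\{\tau<\infty\}$, we have $\tau=\st(U)$ and $Z_\tau\le U$, with equality unless $\Lambda$ jumps at $\tau$.
\end{enumerate}
Consequently $D_t=\E[U-Z_\tau;\tau\le t]$. This function is non-negative, non-decreasing, at most $\alpha/2$, and changes only at blow-ups.
\end{lemma}

\begin{proof}
(a) Suppose the inequality fails. Since $Z$ is continuous, there is $\eps>0$ with
\[
\alpha\,\pp\Big(\tau\ge t,\ \min_{[t,t+\eps]}Z\le\Lambda_{t-}+x\Big)<x .
\]
Let $\ell$ equal $L$ on $[0,t)$, $L_{t-}+x/\alpha$ on $[t,t+\eps)$, and $1$ afterwards. Then $\Gamma[\ell,\beta]\le\ell$, so $\Delta\Lambda_t\le x$ by \eqref{eq:supersol}. This is a contradiction.

(b) If $\Lambda$ is continuous at $\tau$, put $U=\Lambda_\tau=Z_\tau$. If $t$ is a jump time, then by (a) the law of $Z_t$ given $\{\tau=t\}$ is stochastically smaller than the uniform law on $[\Lambda_{t-},\Lambda_t]$. On that event, take $U\ge Z_t$ with this uniform law. Then $U/\alpha$ is the randomised distributional transform of $\tau$, which gives the stated law and $\tau=\st(U)$.
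\end{proof}

For $\theta\in[0,T]$, the guarantee at $\theta$ is the strategy $(K^\theta,\tau^\theta)$ defined as follows. On $\{\tau^\circ\le\theta\}$, set $\tau^\theta=\tau^\circ$ and $K^\theta=0$. On $\{\tau^\circ>\theta\}$, set $\tau^\theta=\infty$ and
\[
K_t^\theta=\one_{\{t\ge\theta\}}\sup_{\theta\le s\le t}(\Lambda^\circ_\theta-Y_s)^+ .
\]
We mark the associated quantities with the superscript $\theta$. The loss is $L^\circ_{\cdot\wedge\theta}$. By the reflection principle, for $t\ge\theta$,
\begin{equation}\label{eq:Ctheta}
C^\theta_t=\E\big[(|W_{t-\theta}|-X^\circ_\theta)^+;\tau^\circ>\theta\big]=\int_\theta^tr_\theta(s)\,ds .
\end{equation}
The case $\theta=T$ is the uncontrolled system.

Finally, the expected terminal equity of a guaranteed bank is
\begin{equation}\label{eq:h}
h(t,x)=\E|x+W_{T-t}|=x+\E(|W_{T-t}|-x)^+,\qquad x\ge0 .
\end{equation}
It solves $h_t+\frac12h_{xx}=0$, with $h_x(t,x)=\pp(|W_{T-t}|\le x)$ and $h_{xx}(t,x)=2g_{T-t}(x)$.

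\subsection{A comparison principle across blow-ups}

The following estimate is the main tool. It requires no regularity of either loss function.

\begin{proposition}\label{prop:comp}
Let $\theta\in[0,T]$ and $\bar\Lambda=\Lambda^\circ_{\cdot\wedge\theta}$. Let $(K,\tau)$ be a strategy with $\Lambda\le\bar\Lambda$, and put
\[
q_t=\pp\big(\bar\Lambda_t+W_{s-t}>\Lambda_s\text{ for all }s\in[t,T]\big).
\]
Then
\begin{align}
C_T&\ge\int_0^T\min\Big\{r_\theta(t),\frac1{2\alpha}\Big\}dt+\int_0^\infty\big(H_T(y)-H^\theta_T(y)\big)^+dy,\label{eq:comp1}\\
C_T&\ge\int_0^T\min\Big\{r_\theta(t),\frac1{2\alpha}\Big\}dt+\int_0^Tq_t\Big(\frac1{2\alpha}-r_\theta(t)\Big)^+dt .\label{eq:comp2}
\end{align}
\end{proposition}

\begin{proof}
\underline{Step 1}: We reduce to step functions. Let $t_k=kT/n$, and round each finite value of $\tau$ up to the grid. Call the result $\tau^n$. The new function $\Lambda^n$ equals $\Lambda_{t_k}$ on $[t_k,t_{k+1})$, and $\Lambda^n_T=\Lambda_T$. Set
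\[
K^n_t=K_t+\one_{\{t\ge\tau\}}\sup_{\tau\le s\le t\wedge\tau^n}(B_\tau-B_s).
\]
If $t_k<\tau<t_{k+1}$, then $Y_t+K_t^n\ge Z_\tau\ge\Lambda_{\tau-}\ge\Lambda_{t_k}$ for $t\in[\tau,\tau^n)$. So $(K^n,\tau^n)$ is a strategy. It has $\Lambda^n\le\Lambda$, the same $H_T$, a function $q$ that is no smaller, and cost at most $C_T+\sqrt{T/n}$.

We may therefore assume that all finite values of $\tau$ lie on the grid. Write $\lambda_k=\Lambda_{t_k}$ and $\lambda_{-1}=0$.

\medskip
\underline{Step 2}: We construct the adjoint function. Let $\psi:\R\to[0,1]$ be Borel with compact support in $[\lambda_n,\infty)$, and set $w(T,\cdot)=\psi$. Going backwards in $k$, define $w$ on $[t_k,t_{k+1})\times\R$ by $w(t,y)=0$ for $y<\lambda_k$ and
\[
w(t,y)=\pp(\sigma\le t_{k+1})+\E\big[w(t_{k+1},y+W_{t_{k+1}-t});\,\sigma>t_{k+1}\big],\qquad y\ge\lambda_k,
\]
where $\sigma=\inf\{s\ge t:y+W_{s-t}=\lambda_k\}$. Then $0\le w\le1$, and $w$ has Gaussian decay in $y$.

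On the strip $[t_k,t_{k+1})\times[\lambda_k,\infty)$, the method of images shows that $w$ is a smooth solution of $w_t+\frac12w_{yy}=0$, with $w(t,\lambda_k)=1$ and $|w_y|\le(t_{k+1}-t)^{-1/2}$. Moreover, $w(t,\cdot)\to w(t_{k+1},\cdot)$ in $L^1(\R)$ as $t\uparrow t_{k+1}$. Hence
\[
v(t,y)=\int_y^\infty w(t,z)\,dz
\]
is bounded and continuous on $[0,T]\times\R$, and solves $v_t+\frac12v_{yy}=0$ on each strip. As a function of $y$, it is non-increasing, $1$-Lipschitz, and constant on $(-\infty,\Lambda_t]$.

Let $\st$ and $\bar\st$ be the inverses of $\Lambda$ and $\bar\Lambda$, as in Lemma \ref{lem:coupling}, with $\st(y)=T$ for $y>\Lambda_T$. Put $\bar w_t=w(t,\bar\Lambda_t)$.

\medskip
\underline{Step 3}: We evaluate $v$ along the given strategy. Before $\tau$, the point $(t,Z_t)$ stays in the strips. Since $v$ is continuous and $1$-Lipschitz in $y$, It\^o's formula shows that $v(t\wedge\tau,Z_{t\wedge\tau})+K_t$ is a submartingale, with initial value at least $v(0,X_{0-})$.

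The event $\{\tau=t_k\}$ has probability $(\lambda_k-\lambda_{k-1})/\alpha$, and $v(t_k,\cdot)$ equals its maximum on $[\lambda_{k-1},\lambda_k]$. Therefore
\begin{equation}\label{eq:A}
C_T\ge\E\, v(0,X_{0-})-\E[v(T,Z_T);\tau>T]-\frac1\alpha\int_0^{\Lambda_T}v(\st(y),y)\,dy .
\end{equation}

\underline{Step 4}: We evaluate $v$ along the guarantee. The process $Z^\theta$ is continuous and satisfies $Z_t^\theta\ge\bar\Lambda_t\ge\Lambda_t$ before $\tau^\theta$. The process $K^\theta$ increases only when $Z^\theta_t=\bar\Lambda_t$. So It\^o's formula gives
\[
\E\, v(0,X_{0-})=\E\, v\big(T\wedge\tau^\theta,Z^\theta_{T\wedge\tau^\theta}\big)+\int_0^T\bar w_t\,r_\theta(t)\,dt .
\]
Apply Lemma \ref{lem:coupling}(b) with $\beta=0$, and use that $v$ is non-increasing in $y$. This yields
\begin{equation}\label{eq:B}
\E\, v(0,X_{0-})\ge\int_0^T\bar w_t\,r_\theta(t)\,dt+\E[v(T,Z^\theta_T);\tau^\theta>T]+\frac1\alpha\int_0^{\bar\Lambda_T}v(\bar\st(y),y)\,dy .
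\end{equation}

\underline{Step 5}: We combine the two estimates. For $t<T$, we have $\bar\st(y)\le t<\st(y)$ if and only if $\Lambda_t<y\le\bar\Lambda_t$. In this region $v_t=\frac12w_y$, which is integrable. By Fubini's theorem,
\begin{equation}\label{eq:C}
\int_0^{\bar\Lambda_T}\big[v(\bar\st(y),y)-v(\st(y),y)\big]dy=-\frac12\int_0^T\!\!\int_{\Lambda_t}^{\bar\Lambda_t}w_y\,dy\,dt=\frac12\int_0^T(1-\bar w_t)\,dt .
\end{equation}
By the definition of $H_T$,
\[
\E[v(T,Z_T);\tau>T]+\frac1\alpha\int_0^{\Lambda_T}v(T,y)\,dy=v(T,0)-\int_0^\infty\psi H_T\,dy,
\]
and the same identity holds for the guarantee. Together with \eqref{eq:A}--\eqref{eq:C}, this gives
\begin{equation}\label{eq:master}
C_T\ge\int_0^T\Big[\bar w_t\,r_\theta(t)+(1-\bar w_t)\frac1{2\alpha}\Big]dt+\int_0^\infty\psi\,(H_T-H_T^\theta)\,dy .
\end{equation}
The first integrand is at least $\min\{r_\theta,\frac1{2\alpha}\}+(1-\bar w_t)(\frac1{2\alpha}-r_\theta)^+$.

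Since $H_T=H_T^\theta$ on $[0,\Lambda_T)$, taking the supremum over $\psi$ proves \eqref{eq:comp1}. For $\psi=0$, induction on $k$ shows that $w(t,y)$ is at most the probability that $y+W_{s-t}\le\Lambda_s$ for some $s\in[t,T]$. Then $1-\bar w_t\ge q_t$, which proves \eqref{eq:comp2}.
\end{proof}

A first consequence is that bailouts cannot increase the shortfall.

\begin{corollary}\label{cor:D}
Every strategy with $L\le L^\circ$ satisfies $D_T\le D^\circ_T$.
\end{corollary}

\begin{proof}
By \eqref{eq:comp1} with $\theta=T$ and by \eqref{eq:balance}, $C_T\ge\int_0^\infty(H_T-H_T^\circ)\,dy=C_T+D_T-D_T^\circ$.
\end{proof}

\subsection{Optimality of the guarantee}

Proposition \ref{prop:comp} singles out the spending rate $1/(2\alpha)$. The guarantee can exceed this rate only if the uncontrolled system blows up after $\theta$.

\begin{lemma}\label{lem:rate}
For $0\le\theta<T$,
\[
\int_\theta^T\Big(r_\theta(t)-\frac1{2\alpha}\Big)^+dt\le D^\circ_{T-}-D^\circ_\theta .
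\]
\end{lemma}

\begin{proof}
Let $a=\Lambda_\theta^\circ$ and $J=\{t\in(\theta,T):r_\theta(t)>1/(2\alpha)\}$. For $s\in[\theta,T]$ and $y\ge a$, set
\[
u(s,y)=\int_{J\cap(s,T)}g_{t-s}(y-a)\,dt .
\]
This function is bounded and continuous, vanishes at $s=T$, and solves the backward heat equation for $y>a$. It is $1$-Lipschitz in $y$, because $t\mapsto-g_t'(x)$ is a probability density for $x>0$. By optional stopping and Lemma \ref{lem:coupling} with $\beta=0$,
\begin{align*}
\int_Jr_\theta(t)\,dt&=\E[u(\theta,Y_\theta);\tau^\circ>\theta]=\E[u(\tau^\circ,Y_{\tau^\circ});\theta<\tau^\circ<T]\\
&\le\E[u(\tau^\circ,U)+U-Y_{\tau^\circ};\ \theta<\tau^\circ<T]\\
&=\frac1\alpha\int_J\int_0^{\Lambda^\circ_{t-}-a}g_{t-\st(a+x)}(x)\,dx\,dt+D^\circ_{T-}-D^\circ_\theta .
\end{align*}
It remains to bound the inner integral by $1/2$. On the interval of integration, $\varrho(x)=t-\st(a+x)$ is positive and non-increasing. Let $x_0=\sup\{x:\varrho(x)\ge x^2\}>0$. For every $x\ne x_0$, the number $x_0^2$ lies between $\varrho(x)$ and $x^2$. The map $s\mapsto g_s(x)$ increases up to $s=x^2$ and decreases afterwards. Hence $g_{\varrho(x)}(x)\le g_{x_0^2}(x)$, and the latter has integral $1/2$ over $(0,\infty)$.
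\end{proof}

\begin{theorem}\label{thm:exact}
Assume \eqref{eq:standing}. Let $0\le\theta<T$ and $\delta=L^\circ_\theta$.
\begin{enumerate}[(a)]
\item We have
\[
\int_\theta^T\min\Big\{r_\theta(t),\frac1{2\alpha}\Big\}dt\le C^\star_\infty(\delta,T)\le\int_\theta^Tr_\theta(t)\,dt,
\]
and the two bounds differ by at most $D^\circ_{T-}-D^\circ_\theta$.
\item Suppose that $r_\theta\le1/(2\alpha)$ on $(\theta,T)$. This holds whenever $L^\circ$ has no blow-up in $(\theta,T)$. Then
\[
C^\star_\infty(\delta,T)=\E\big[(|W_{T-\theta}|-X^\circ_\theta)^+;\,\tau^\circ>\theta\big].
\]
Every strategy with $L_T\le\delta$ satisfies $C_t\ge C_t^\theta$ for all $t\le T$, and every optimal strategy has $K=K^\theta$.
\item If, in the situation of (b), $\theta>0$ and $L^\circ$ is continuous at $\theta$, then $C_b^\star(\delta,T)\downarrow C^\star_\infty(\delta,T)$ as $b\to\infty$.
\end{enumerate}
\end{theorem}

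\begin{proof}
(a) The upper bound is \eqref{eq:Ctheta}. Take any strategy $(K,\tau)$ with $L_T\le\delta$. Let $\hat\tau=\tau\vee\tau^\circ$, with values above $T$ replaced by $\infty$. Its loss satisfies
\[
\hat L\le\min\{L,L^\circ\}\le L^\circ_{\cdot\wedge\theta}.
\]
If $t<\hat\tau$, then $Z_t\ge\Lambda_t$ or $Z_t\ge Y_t>\Lambda_t^\circ$. So $(K,\hat\tau)$ is a strategy with the same cost, and Proposition \ref{prop:comp} gives the lower bound. The last claim is Lemma \ref{lem:rate}.

(b) The sufficient condition follows from Lemma \ref{lem:rate} and the continuity of $r_\theta$ on $(\theta,\infty)$. The formula follows from (a). Applying it to the restriction of a strategy to $[0,t]$ gives $C_t\ge C_t^\theta$.

Now let $(K,\tau)$ be optimal. The function $r_\theta$ is analytic on $(\theta,\infty)$ and tends to zero at infinity, so $r_\theta<1/(2\alpha)$ a.e.\ on $[0,T]$. Hence \eqref{eq:comp2} for $(K,\hat\tau)$ forces $q=0$ a.e. On the other hand, $q_t>0$ whenever $\hat L_t<L^\circ_{t\wedge\theta}$, because $\hat L$ is bounded and right-continuous. By right-continuity, $\hat L_\theta=\delta$.

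Thus $\tau\le\theta$ a.s.\ on $\{\tau^\circ\le\theta\}$. This event has probability $\delta$, so $\tau=\infty$ a.s.\ on its complement, and $\Lambda=\Lambda^\circ_\theta$ on $[\theta,T]$. The constraint $X\ge0$ now gives $K\ge K^\theta$, and equality of the costs gives $K_T=K^\theta_T$. Fix $t\ge\theta$. Given the past up to $t$, the event $\{K^\theta_T=K_t^\theta\}$ has a.s.\ positive conditional probability, and $K_t\le K_t^\theta$ on it. As $K$ is adapted, $K_t=K_t^\theta$ a.s. In particular $K_\theta=0$, and so $K=K^\theta$.

(c) See Section \ref{app:limit} in the Appendix.
\end{proof}

\subsection{Supercritical spending rates}

The critical rate is not an artefact of the proof. Above it, the agent gains by first keeping weak banks alive and then letting a group of them fail together, since the shortfall of that group is never paid.

\begin{theorem}\label{thm:super}
Assume \eqref{eq:standing}. Let $\theta>0$, suppose that $L^\circ$ has no blow-up in $[0,\theta]$, and let $\delta=L^\circ_\theta$.
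\begin{enumerate}[(a)]
\item If $r_\theta(t)>1/(2\alpha)$ for some $t>\theta$, then there is $d>0$ such that, for all large $T$, every strategy with $L_T\le\delta$ and no blow-up in $[0,T]$ costs at least $C^\star_\infty(\delta,T)+d$. Consequently, the guarantee at $\theta$ is optimal for all $T>\theta$ if and only if $\sup_tr_\theta(t)\le1/(2\alpha)$.
\item If $L^\circ$ has a first blow-up at a time $t_*>0$, then $\sup_t r_\theta(t)>1/(2\alpha)$ for all $\theta<t_*$ close enough to $t_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section \ref{app:super} in the Appendix.
\end{proof}

\section{The capped problem and its Lagrangian relaxation}

We now fix $b\in(0,\infty)$. We determine the minimal cost on long horizons and deduce the failure of duality.

\subsection{The minimal cost on long horizons}

The density of $Y_t$ is at most $(2\pi t)^{-1/2}$. By Lemma \ref{lem:coupling}(a), $L^\circ$ therefore has no blow-up after time $\alpha^2/(2\pi)$. Define
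\begin{equation}\label{eq:deltab}
\delta_b=\inf\big\{L_\infty(b\one_{[s,\infty)}):\ s\ge0,\ L^\circ\text{ has no blow-up in }[s,\infty)\big\}.
\end{equation}
Then $\delta_b<1$, since under a positive drift a bank stays above $\alpha$ forever with positive probability. If $L^\circ$ has no blow-up at all, then $\delta_b=L_\infty(b)$ is the eventual loss when all banks are subsidised at the maximal rate. Set
\begin{align*}
e_T&=\sqrt{\frac{2T}\pi}+\frac{\log(b^2T)}{2b}-\frac{2\mathsf G}{\pi b},\qquad \mathsf G=\sum_{n\ge0}\frac{(-1)^n}{(2n+1)^2},\\
M_T(\delta)&=(1-\delta)e_T+\alpha\delta-\frac\alpha2\delta^2-\E X_{0-}-D^\circ_\infty .
\end{align*}

\begin{theorem}\label{thm:long}
Assume \eqref{eq:standing} and let $b\in(0,\infty)$. As $T\to\infty$:
\begin{enumerate}[(a)]
\item $C_T(\beta)\ge M_T(L_{T-}(\beta))-o(1)$, uniformly over all controls $\beta$ with values in $[0,b]$;
\item $C_b^\star(\delta,T)=M_T(\delta)+o(1)$ for every $\delta\in(\delta_b,1)$.
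\end{enumerate}
\end{theorem}

\begin{proof}
See Sections \ref{app:test}--\ref{app:upper} in the Appendix.
\end{proof}

The proof rests on \eqref{eq:balance}. Corollary \ref{cor:D} bounds the shortfall, and $e_T$ turns out to be the least possible terminal equity per survivor, up to $o(1)$. After a bounded initial period, the nearly optimal strategies that we construct pay at rate $b$ exactly when a bank's equity is below a threshold. This threshold is a slight modification of
\begin{equation}\label{eq:cbar}
\bar c(t)=\frac1{2b}\log\Big(4b^2\sqrt{T-t}\,\big(\sqrt T-\sqrt{T-t}\big)\Big).
\end{equation}

\subsection{The duality gap}

The only non-linear term in $M_T$ is $-\frac\alpha2\delta^2$, which is concave. This has the following consequences.

\begin{theorem}\label{thm:gap}
Assume \eqref{eq:standing} and let $b\in(0,\infty)$.
\begin{enumerate}[(a)]
\item For every $\delta\in(\delta_b,1)$,
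\[
\liminf_{T\to\infty}\operatorname{gap}_T(\delta)\ge\frac\alpha2(\delta-\delta_b)(1-\delta).
\]
\item Let $I\subset(\delta_b,1)$ be compact. For all large $T$ and all $\gamma\ge0$, no minimiser $\beta$ of \eqref{eq:lagr} has $L_{T-}(\beta)\in I$.
\item Suppose that $L^\circ$ has no blow-up. Then $\operatorname{gap}_T(\delta)$ converges to the bound in (a). Put $\gamma_T^{\rm c}=e_T-\frac\alpha2(1-\delta_b)$ and fix $\eta>0$. As $T\to\infty$, the losses of minimisers of \eqref{eq:lagr} tend to $1$ uniformly in $\gamma\le\gamma_T^{\rm c}-\eta$, and to $\delta_b$ uniformly in $\gamma\ge\gamma^{\rm c}_T+\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\delta_b<\delta'<\delta''<1$. We have $V_T(\gamma)\le C_b^\star(\delta',T)+\gamma\delta'$, and likewise for $\delta''$. Take convex combinations and use Theorem \ref{thm:long}(b). Uniformly in $\gamma\ge0$ and $\ell\in[\delta',\delta'']$, this gives
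\begin{equation}\label{eq:chord}
V_T(\gamma)-\gamma\ell\le M_T(\ell)-\frac\alpha2(\ell-\delta')(\delta''-\ell)+o(1).
\end{equation}
For (a), take $\ell=\delta$, let $T\to\infty$, and then let $\delta'\downarrow\delta_b$ and $\delta''\uparrow1$.

For (b), choose $(\delta',\delta'')\supset I$. A minimiser with loss $\ell\in I$ would satisfy $V_T(\gamma)-\gamma\ell=C_T(\beta)\ge M_T(\ell)-o(1)$. This contradicts \eqref{eq:chord} for large $T$.

For (c), there is a constant $N_T$ such that
\[
M_T(\ell)+\gamma_T^{\rm c}\ell=N_T+\frac\alpha2(\ell-\delta_b)(1-\ell)\quad\text{for all }\ell.
\]
Every control has $L_{T-}(\beta)\ge L_{T-}(b)=\delta_b-o(1)$. So Theorem \ref{thm:long}(a) gives $V_T(\gamma_T^{\rm c})\ge N_T-o(1)$, which is the upper bound on the gap.

Finally, let $\beta$ be a minimiser for $\gamma$, with loss $\ell$. For each fixed $\delta\in(\delta_b,1)$,
\[
V_T(\gamma_T^{\rm c})+(\gamma-\gamma_T^{\rm c})\ell\le C_T(\beta)+\gamma\ell\le C_b^\star(\delta,T)+\gamma\delta .
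\]
Hence $(\gamma-\gamma_T^{\rm c})(\ell-\delta)\le\frac\alpha2(\delta-\delta_b)(1-\delta)+o(1)$. Taking $\delta$ close to $1$, respectively to $\delta_b$, proves the last two claims.
\end{proof}

Without a cap, Theorem \ref{thm:exact} decides convexity on a fixed horizon. It shows that a gap can also occur for small $T$.

\begin{proposition}\label{prop:finite}
Assume \eqref{eq:standing}, and suppose that $L^\circ$ has no blow-up in $[0,T)$. On $[0,L^\circ_{T-})$, the function $C^\star_\infty(\cdot,T)$ has derivative $-\gamma(\theta)$ at $L_\theta^\circ$, where
\[
\gamma(\theta)=\sqrt{2(T-\theta)/\pi}-\alpha\,\pp\big(\tau^\circ>\theta,\ X^\circ_\theta<|W_{T-\theta}|\big).
\]
It is convex there if and only if, as measures on $[0,T)$,
\begin{equation}\label{eq:convex}
\big(1-2\alpha\, r_\theta(T)\big)\,d\Lambda^\circ_\theta\le\frac{d\theta}{\sqrt{2\pi(T-\theta)}} .
\end{equation}
If $X_{0-}$ has a density $f$ with $\alpha\|f\|_\infty<1$ and $\liminf_{x\downarrow0}f(x)>0$, then for every $T>0$ there is $\delta$ such that $0<\operatorname{gap}_T(\delta)<\infty$ for all large $b$.
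\end{proposition}

\begin{proof}
By Theorem \ref{thm:exact}(b) and \eqref{eq:h},
\[
C_\infty^\star(L^\circ_\theta,T)=\E[h(\theta,X^\circ_\theta)-X^\circ_\theta;\tau^\circ>\theta].
\]
By It\^o's formula, the differential of the right-hand side is
\[
-h(\theta,0)\,dL^\circ_\theta+\E[1-h_x(\theta,X_\theta^\circ);\tau^\circ>\theta]\,d\Lambda_\theta^\circ=-\gamma(\theta)\,dL_\theta^\circ .
\]
Since $h_x$ vanishes at $x=0$, It\^o's formula also gives $d\,\E[h_x(\theta,X^\circ_\theta);\tau^\circ>\theta]=-2r_\theta(T)\,d\Lambda^\circ_\theta$. So $d\gamma$ is the left-hand side of \eqref{eq:convex} minus its right-hand side. This proves the criterion.

Under the assumptions on $f$, Lemma \ref{lem:coupling}(a) rules out blow-ups, and $2\alpha r_\theta(T)\le\alpha\|f\|_\infty<1$. Moreover, $L^\circ_\theta\ge\pp(X_{0-}\le|W_\theta|)$ is at least a positive multiple of $\sqrt\theta$ for small $\theta$. Thus \eqref{eq:convex} fails near zero, and there are three points of $(0,L^\circ_{T-})$ at which $C_\infty^\star(\cdot,T)$ strictly violates convexity. By Theorem \ref{thm:exact}(c), so does $C_b^\star(\cdot,T)$ for large $b$. The dual value is a convex minorant of $C_b^\star(\cdot,T)$, so there is a gap at the middle point.
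\end{proof}

\appendix

\section{Proofs}

\subsection{Notation and an estimate for threshold controls}

All asymptotics are for $T\to\infty$ unless stated otherwise. Implied constants may depend on $\alpha$, $b$ and the initial law. The symbol $\tO$ also hides powers of $\log T$. We write $\sigma_x$ for the time at which $x+W$ hits zero, so that $\pp(\sigma_x>s)\le x/\sqrt s$. With $h$ from \eqref{eq:h}, set
\[
\kappa_t=h_{xx}(t,0)=\sqrt{\frac2{\pi(T-t)}},\qquad A_t=h(0,0)-h(t,0)=\sqrt{\frac2\pi}\big(\sqrt T-\sqrt{T-t}\big).
\]
Then $t/\sqrt{2\pi T}\le A_t\le t/\sqrt T$, and \eqref{eq:cbar} reads $e^{2b\bar c(t)}=4b^2A_t/\kappa_t$. The explicit form of $h_{xx}$ gives, for $x\ge0$,
\begin{equation}\label{eq:hbounds}
\kappa_tx-\frac{\kappa_tx^3}{T-t}\le h_x\le\min\{1,\kappa_tx\},\qquad
\frac{h_x^2}{2\kappa_t}\le h(t,x)-h(t,0)\le\min\{x,\kappa_tx^2\}.
\end{equation}
The SDE in the next lemma has a unique strong solution, since its drift is bounded and measurable \cite{Ve}.

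\begin{lemma}\label{lem:threshold}
Let $c:[s,S]\to(0,\infty)$ be Lipschitz with $c|\dot c|\le1/4$. Let $\xi$ solve $d\xi_t=b\one_{\{\xi_t\le c_t\}}dt+dB_t$ with $\xi_s=x>0$, up to the time $\sigma$ at which it hits zero. Let $K_t$ be the drift accumulated on $[s,t\wedge\sigma]$, and let $\rho=\max_t(1+2bc_t)e^{-2bc_t}$. Then
\begin{gather*}
K_t\le\sup_{s\le u\le t}\big(\max c-x-(B_u-B_s)\big)^+,\\
(1-\rho)\,\pp(\sigma\le S)\le e^{-2bx}+3b\,\E\int_s^Se^{-2bc_t}\,dK_t .
\end{gather*}
\end{lemma}

\begin{proof}
If $K_t>0$, let $u$ be the last time up to $t\wedge\sigma$ with $\xi_u\le c_u$. Then $K_t=K_u=\xi_u-x-(B_u-B_s)$, which gives the first bound.

For the second, put
\[
\zeta(t,z)=\big[e^{-2bz}-e^{-2bc_t}(1+2b(c_t-z))\big]\one_{\{z\le c_t\}} .
\]
This function is $C^1$ in $z$ with bounded second derivative on $z\ge0$. It satisfies $0\le\zeta\le e^{-2bz}$ and $\zeta(t,0)\ge1-\rho$. For $0\le z<c_t$,
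\[
\zeta_t+\tfrac12\zeta_{zz}+b\zeta_z=\big(2+4\dot c_t(c_t-z)\big)b^2e^{-2bc_t}\le3b^2e^{-2bc_t}.
\]
It\^o's formula gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}(c)}\label{app:limit}

By \cite[Theorem 6.5]{CRS}, the minimal solution with integrable initial condition is physical, that is,
\[
\Delta\Lambda^\circ_t=\inf\{x>0:\alpha\,\pp(\tau^\circ\ge t,\,X^\circ_{t-}\le x)<x\}\quad\text{for all }t.
\]
Let $\theta'<\theta$ be a continuity point of $L^\circ$. We can then choose $x\in(0,\Lambda^\circ_\theta-\Lambda^\circ_{\theta'})$ with $\alpha\,\pp(\tau^\circ>\theta',X^\circ_{\theta'}\le x)<x$. Put $a=\Lambda^\circ_{\theta'}+x<\alpha\delta$.

Follow the uncontrolled system up to $\theta'$. From then on, close a bank as soon as $Z\le a$, and pay at rate $b$ while $a<Z\le a+x$. By Lemma \ref{lem:threshold} with $c\equiv x$,
\[
\limsup_{b\to\infty}L_T\le L^\circ_{\theta'}+\pp(\tau^\circ>\theta',X^\circ_{\theta'}\le x)<a/\alpha .
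\]
So for large $b$ this is a $b$-capped strategy with $L_T\le\delta$. By the same lemma, it costs at most $C_T^{\theta'}+2x$. As $\theta'\uparrow\theta$, continuity of $L^\circ$ at $\theta$ gives $x\to0$ and $C^{\theta'}_T\to C_T^\theta$. Lemma \ref{lem:equiv} completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:super}}\label{app:super}

Write $P_T(\ell)=(1-\ell)h(0,0)+\alpha\ell-\frac\alpha2\ell^2-\E X_{0-}$. For large $T$, this function is decreasing on $[0,1]$.

\medskip
\underline{Step 1}: Strategies without blow-ups cost at least $P_T(\delta)-o(1)$. Take such a strategy, with $L_T=\ell\le\delta$. We may replace $K_t$ by the smaller process $\sup_{s\le t\wedge\tau}(\Lambda_s-Y_s)^+$. Then $X$ is continuous, and $0\le X_{t\wedge\tau}\le X_{0-}+\alpha+2\sup_{s\le t}|B_s|$.

The function $h(t,x)-x$ vanishes at $t=T$, and its $x$-derivative lies in $[-1,0]$. Applying It\^o's formula to it gives
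\[
\int_0^Th(t,0)\,dL_t\ge h(0,0)-\E X_{0-}-C_T+\int_0^T\E[1-h_x(t,X_t);\tau>t]\,d\Lambda_t .
\]
Equivalently,
\[
C_T\ge P_T(\ell)+\int_0^T\big(A_t-\alpha\,\E[h_x(t,X_t);\tau>t]\big)\,dL_t .
\]
For $t\le T^{3/4}$, the expectation is $O(T^{-1/8})$ by \eqref{eq:hbounds}. For $t>T^{3/4}$, we have $A_t\ge\alpha$. Hence $C_T\ge P_T(\delta)-o(1)$, uniformly over such strategies.

\medskip
\underline{Step 2}: We construct a cheaper strategy. Choose $t_1>\theta$ and $\alpha'\in(0,\alpha)$ with $2r_\theta(t_1)>1/\alpha'$. Under the guarantee at $\theta'<\theta$, the survivors' equity at time $t_1$ has the sub-probability density
\[
p(x)=\E\big[g_{t_1-\theta'}(x-X^\circ_{\theta'})+g_{t_1-\theta'}(x+X^\circ_{\theta'});\,\tau^\circ>\theta'\big],\qquad x\ge0.
\]
It tends to $2r_\theta(t_1)$ as $(\theta',x)\to(\theta,0)$. Fix $\theta'$ so close to $\theta$ that $p\ge1/\alpha'$ on $[0,\alpha\eta]$, where $\eta=\delta-L^\circ_{\theta'}>0$.

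Follow the guarantee at $\theta'$ before $t_1$. At $t_1$, close the mass $\eta$ of banks with the lowest equity. From then on, give the others the least capital that keeps $Z\ge\alpha\delta$. This is a strategy with $L_T=\delta$. Just before $t_1$, the closed banks hold total equity at most $\alpha'\eta^2/2$. Therefore
\[
D_T\ge\tfrac12(\alpha-\alpha')\eta^2=:2d .
\]
By \eqref{eq:hbounds} and dominated convergence,
\[
\cE_T=\E[h(t_1,X_{t_1});\tau>t_1]=(1-\delta)h(0,0)+o(1).
\]
So \eqref{eq:balance} gives $C_T\le P_T(\delta)-2d+o(1)$. With Step 1 and Theorem \ref{thm:exact}(b), this proves (a).

\medskip
\underline{Step 3}: We prove (b). Let $\mu(dx)=\pp(\tau^\circ\ge t_*,X^\circ_{t_*-}\in dx)$ and $F(x)=\mu([0,x])-x/\alpha$. By Lemma \ref{lem:coupling}(a), $F\ge0$ on $(0,\Delta\Lambda^\circ_{t_*})$.

The density of $Y$ killed at $\tau^\circ$ solves the heat equation in $(0,t_*)\times(\Lambda^\circ_{t_*-},\infty)$ and is bounded near $t_*$. So $\mu$ has an analytic density on $(0,\infty)$; compare \cite[Lemma 2.2]{Mu}. As $\mu$ is finite, $F$ does not vanish identically on $(0,\Delta\Lambda^\circ_{t_*})$. Integration by parts gives
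\[
\int g_s\,d\mu-\frac1{2\alpha}=\int_0^\infty\frac xs\,g_s(x)F(x)\,dx .
\]
For small $s$ this is positive, because the contribution of $x\ge\Delta\Lambda^\circ_{t_*}$ is exponentially smaller than the rest. Finally, $r_\theta(t_*+s)\to\int g_s\,d\mu$ as $\theta\uparrow t_*$.\qed

\subsection{Test functions for Theorem \ref{thm:long}}\label{app:test}

Both bounds use the same construction. Its parameters are $b'\in[b/2,2b]$, $\vartheta\ge1$, and a continuous, piecewise $C^1$ function $c:[0,T]\to[0,\infty)$. Put $j_t=\vartheta\kappa_tc_t$ for $t<T$ and $j_t=0$ for $t\ge T$. Define
\begin{gather*}
k(t,x)=\int_t^Tj_s\,g_{s-t}(x)\,ds,\qquad
\phi(u)=\frac{e^{2b'u}-1-2b'u-2b'^2u^2}{4b'^2}\,\one_{\{u\ge0\}},\\
\Phi(t,x)=h(t,x)+k(t,x)+\kappa_t\,\phi(c_t-x),\qquad x\ge0 .
\end{gather*}
The function $k$ solves the backward heat equation for $x>0$. With $\Theta$ arcsine distributed on $(0,1)$,
\begin{equation}\label{eq:k}
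k_x(t,x)=-\E\, j_{t+\sigma_x},\qquad k(t,0)=\vartheta\,\E\,c_{t+(T-t)\Theta}.
\end{equation}
The function $\phi$ is $C^2$. It satisfies $\phi'\ge0$, $\phi'(u)+u^+=\phi''(u)/(2b')$ and $0\le\phi\le\phi''/(4b'^2)$. In particular, $\Phi_x\le h_x$.

Write $\cA^\beta=\partial_t+\frac12\partial_{xx}+\beta\partial_x$. These identities give
\begin{equation}\label{eq:gen}
\begin{split}
\cA^\beta\Phi={}&\kappa_t\,\phi''(c_t-x)\Big[\frac12-\frac\beta{2b'}+O\Big(|\dot c_t|+\frac1{T-t}\Big)\Big]\\
&+\beta\Big[h_x+k_x+\kappa_t(c_t-x)^+\Big].
\end{split}
\end{equation}

The constant $e_T$ arises as follows. Write $\Theta=\sin^2\varphi$ with $\varphi$ uniform on $(0,\pi/2)$. Then
\[
2b\,\bar c(T\Theta)=\log(4b^2T)+\log\cos\varphi+\log(1-\cos\varphi).
\]
The classical integrals $\E\log\cos\varphi=-\log2$ and $\E\log(1-\cos\varphi)=-\log2-4\mathsf G/\pi$ yield
\begin{equation}\label{eq:eT}
h(0,0)+\E\,\bar c(T\Theta)=e_T .
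\end{equation}
In the next two sections, $\eps=(\log T)^{-2}$ and $T$ is large.

\subsection{Proof of Theorem \ref{thm:long}(a)}\label{app:lower}

\underline{Step 1}: We choose the parameters. Let $\chi:[0,T]\to[0,1]$ be smooth, supported in $I_T=[\eps^2T,(1-\eps^2)T]$ and equal to one on $[2\eps^2T,(1-2\eps^2)T]$, with $\dot\chi=\tO(1/T)$. Take
\[
b'=(1+\eps)b,\qquad\vartheta=1,\qquad c=\chi\,\bar c/(1+\eps).
\]
On $I_T$ we have $0<\bar c=O(\log T)$ and $|\dot c|+(T-t)^{-1}=\tO(1/T)$. Also, $j=\tO(T^{-1/2})$, and $j$ has Lipschitz constant $\tO(T^{-3/2})$. Note that $\Phi(T,x)=x$. Since $\pp(\chi(T\Theta)<1)=O(\eps)$, \eqref{eq:k} and \eqref{eq:eT} give $\Phi(0,0)=e_T+o(1)$.

We claim that, for all $t<T$ and $x\ge0$,
\begin{equation}\label{eq:slope}
h_x+k_x+\kappa_t(c_t-x)^+\ge-T^{-2/3}.
\end{equation}
If $x\ge T^{1/4}$, then $h_x\ge\pp(|W_T|\le T^{1/4})\ge\max j\ge-k_x$. If $x\le T^{1/4}$, then \eqref{eq:k} and $\E[\sigma_x\wedge T]\le2x\sqrt T$ give $|k_x+\kappa_tc_t|=\tO(T^{-3/4})$. This settles the case $t\notin I_T$, where $c_t=0$. For $t\in I_T$, we use in addition that $h_x\ge\kappa_tx-\tO(T^{-3/4})$ by \eqref{eq:hbounds}. So \eqref{eq:slope} holds.

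For $\beta\in[0,b]$, the first term in \eqref{eq:gen} is non-negative on $I_T$ and zero elsewhere. Using \eqref{eq:slope} and $c_0=0$, we obtain
\begin{equation}\label{eq:low1}
\cA^\beta\Phi\ge-T^{-2/3}\beta,\qquad\Phi(0,x)\ge e_T-o(1)-T^{-2/3}x .
\end{equation}

Next we bound the boundary values. For $t\le T^{3/4}$, we have $c_t=0$ and $k(t,0)\le(1+\tO(T^{-1/4}))k(0,0)$, because $j$ is supported in $I_T$. For every $t$, we have $k(t,0)=O(\log T)$ and $\kappa_t\phi(c_t)\le A_t/(1+\eps)^2$, so $\Phi(t,0)\le h(0,0)-\eps A_t+O(\log T)$. Thus, uniformly in $t$,
\begin{equation}\label{eq:low2}
\Phi(t,0)\le e_T+o(1)\quad(t\le T^{3/4}),\qquad\Phi(t,0)\le e_T-\alpha\quad(t>T^{3/4}).
\end{equation}

\underline{Step 2}: We bound the terminal equity. Given $\beta$, pass to the strategy from the proof of Lemma \ref{lem:equiv}, and let $\ell=L_T=L_{T-}(\beta)$. By Lemma \ref{lem:coupling} and Corollary \ref{cor:D}, $0\le D_T\le D^\circ_\infty$. By \eqref{eq:balance}, it therefore suffices to prove
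\begin{equation}\label{eq:equity}
\cE_T\ge(1-\ell)e_T-o(1).
\end{equation}
We may assume $\cE_T\le(1-\ell)e_T$. Then $C_T=O(\sqrt T)$ by \eqref{eq:balance}.

Let $\Psi$ be either $h$ or $\Phi$. Since $\Psi_x\le h_x$, and $h_x$ is non-negative and non-decreasing in $x$,
\[
\Psi(s,x)-\Psi\big(s,(x-z)^+\big)\le z\,h_x(s,x),\qquad x,z\ge0 .
\]
This controls the jumps of $\Lambda$ in It\^o's formula for $\Psi(s\wedge\tau,X^+_{s\wedge\tau})$. For $0\le t<T$, we get
\begin{equation}\label{eq:ito}
\begin{split}
\cE_T+\int_{[t,T)}\Psi(s,0)\,dL_s\ge{}&\E[\Psi(t,X_{t-});\tau\ge t]+\E\int_{t\wedge\tau}^{T\wedge\tau}\cA^{\beta_s}\Psi(s,X_s)\,ds\\
&-\alpha\int_{[t,T)}\omega_s\,dL_s,
\end{split}
\end{equation}
where $\omega_s=\E[h_x(s,X_{s-});\tau\ge s]\in[0,1]$.

First take $\Psi=h$ and $t\le T^{3/4}$. As $\cA^\beta h\ge0$,
\begin{align*}
\E[h(t,X_{t-})-h(t,0);\tau\ge t]&\le\cE_T-(1-\ell)h(t,0)+\alpha\\
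&\le e_T-h(t,0)+\alpha=O(T^{1/4}).
\end{align*}
By \eqref{eq:hbounds} and the Cauchy--Schwarz inequality, $\omega_t=O(T^{-1/8})$. Together with \eqref{eq:low2}, this shows that $\Phi(s,0)+\alpha\omega_s\le e_T+o(1)$ for all $s<T$.

Now take $\Psi=\Phi$ and $t=0$ in \eqref{eq:ito}. By \eqref{eq:low1},
\[
\cE_T+\ell\,(e_T+o(1))\ge e_T-o(1)-T^{-2/3}(\E X_{0-}+C_T).
\]
This is \eqref{eq:equity}, and none of the error bounds depends on $\beta$.\qed

\subsection{Proof of Theorem \ref{thm:long}(b)}\label{app:upper}

For large $T$, the function $M_T$ is decreasing on $[0,1]$. So (a) gives $C_b^\star(\delta,T)\ge M_T(\delta)-o(1)$.

For the upper bound, put $t_0=T^{1/4}$. We construct a strategy on the horizon $S=T-2t_0$. This suffices, because every large $S$ has this form and $e_T-e_S\to0$.

\medskip
\underline{Step 1}: We choose the parameters. Take
\[
b'=b/(1+\eps),\qquad\vartheta=1+\eps,\qquad c_t=(1+\eps)\,\bar c\big((t\vee t_0)\wedge(T-t_0)\big).
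\]
Then $c$ is bounded above and below by positive multiples of $\log T$. On $[0,T-t_0]$, both $\dot c$ and $\frac{d}{dt}\log j$ are $O(1/t_0)$. By \eqref{eq:k}, for $t\le S$ and $x\le c_t$,
\[
-k_x(t,x)\ge j_t\big(1-O(t_0^{-1/2})\big)\pp(\sigma_x\le\sqrt{t_0})\ge j_t\big(1-\tO(t_0^{-1/4})\big)\ge\kappa_tc_t .
\]
Since $h_x\le\kappa_tx$, the second bracket in \eqref{eq:gen} is non-positive for $x\le c_t$. For $\beta=b$, the first bracket equals $-\eps/2+O(1/t_0)<0$. Hence, on $[0,S]\times[0,\infty)$,
\begin{equation}\label{eq:up1}
\cA^\beta\Phi\le0\ \text{ for }\beta=b\one_{\{x\le c_t\}},\qquad\text{and}\qquad\Phi(S,x)\ge x .
\end{equation}

By \eqref{eq:k}, \eqref{eq:eT} and dominated convergence, $h(0,0)+k(0,0)=e_T+o(1)$. For $t\in[t_0,S]$, we have $\kappa_t\phi(c_t)=(1+\eps)^2A_t-\tO(t_0^{-1/2})$. For $t\le t_0$, both $\kappa_t\phi(c_t)$ and $A_t$ are $o(1)$. Thus
\[
\Phi(t,0)\ge h(0,0)+k(t,0)+\eps A_t-o(1),\qquad t\le S.
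\]
If $t\le T^{3/4}$, then $k(t,0)\ge k(0,0)-\int_0^tj_s(2\pi s)^{-1/2}ds=k(0,0)-o(1)$. If $t>T^{3/4}$, then $\eps A_t\ge k(0,0)$. Therefore
\begin{equation}\label{eq:up2}
\Phi(t,0)\ge e_T-o(1)\quad\text{uniformly in }t\le S .
\end{equation}
Finally, let $s$ range over a fixed bounded interval. By \eqref{eq:k} and $\dot c=O(1/t_0)$, we have $k(s,x)\le k(s,0)=k(0,0)+o(1)$. So \eqref{eq:hbounds} gives
\begin{equation}\label{eq:up3}
\Phi(s,x)\le e_T+o(1)+\min\{x,\kappa_0x^2\}.
\end{equation}

\underline{Step 2}: We define an initial period that does not depend on $T$. By \eqref{eq:deltab}, there is $s_1$ such that $L^\circ$ has no blow-up in $[s_1,\infty)$ and $L_\infty(b\one_{[s_1,\infty)})<\delta-\eta$ for all small $\eta>0$. Fix such an $\eta$. Choose $s_2>\max\{s_1,\alpha^2\}$ with
\[
\Big(\alpha\eta+\frac1{2b}\Big)(2\pi s_2)^{-1/2}<\eta .
\]
Let $(Z^1,\tau^1,L^1,D^1)$ belong to the minimal solution for the control $b\one_{[s_1,s_2)}$. Then $L^1_{s_2-}<\delta-\eta$ and $L^1_\infty=1$.

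The control is deterministic, so $Z^1_t$ has density at most $(2\pi t)^{-1/2}$. By Lemma \ref{lem:coupling}(a), $L^1$ has no jump in $[s_2,\infty)$. Hence $L^1_{s_3}=\delta-\eta$ for some $s_3\ge s_2$. Put $a=\alpha\delta$. The density bound gives
\begin{equation}\label{eq:up4}
\E\big[e^{-2b(Z^1_{s_3}-a)^+};\,\tau^1>s_3\big]<\eta .
\end{equation}
Moreover, this solution agrees with the uncontrolled one on $[0,s_1)$. So Lemma \ref{lem:coupling} gives $D^1_{s_3}\ge D^1_{s_1-}=D_\infty^\circ$.

\medskip
\underline{Step 3}: We meet the tolerance exactly. Follow the solution of Step 2 up to $s_3$. From $s_3$ on, close a bank as soon as $\xi=Z-a\le0$. For a parameter $s\ge s_3$, pay nothing on $[s_3,s)$, and pay at rate $b\one_{\{\xi_t\le c_t\}}$ on $[s,S]$. Let $\ell(s)=\pp(\tau\le S)$.

By Girsanov's theorem, the law of $Z$ stopped at $\tau$ is continuous in $s$ for the total variation distance. So $\ell$ is continuous. By recurrence of Brownian motion, there is $s_4$, independent of $T$, with $\ell(s_4)>\delta$.

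We claim that $\ell(s_3)<\delta$ for large $T$. Lemma \ref{lem:threshold} gives $\E[K_t-K_{s_3}]=O(\log T+\sqrt t)$, and \eqref{eq:cbar} gives
\[
e^{-2bc_t}=O\big((t\vee t_0)^{-1}+(Tt_0)^{-1/2}\big).
\]
Integrating by parts, we get $\E\int_{s_3}^Se^{-2bc_t}dK_t=O(t_0^{-1/2})$. The claim now follows from Lemma \ref{lem:threshold} and \eqref{eq:up4}, since $\rho\to0$.

Choose $s\in[s_3,s_4]$ with $\ell(s)=\delta$. Then $\Lambda\le a$ on $[0,S]$, while open banks have $Z>a$ from $s_3$ on. We have thus constructed a $b$-capped strategy on $[0,S]$ with $L_S=\delta$.

\medskip
\underline{Step 4}: We estimate its cost. Since $X_S=\xi_S$, It\^o's formula and \eqref{eq:up1}--\eqref{eq:up3} give
\[
\cE_S-(1-\delta)e_T\le\E[\Phi(s,\xi_s)-e_T;\tau>s]-\E[\Phi(\tau,0)-e_T;s<\tau\le S]\le o(1).
\]
Here we used dominated convergence and the bound $\xi_s\le X_{0-}+bs_2+\sup_{t\le s_4}|B_t|$.

The banks closed by the rule of Step 3 have mass $\eta$ and satisfy $Z_\tau\le a$. Hence
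\[
D_S\ge D^1_{s_3}+\frac{a^2-(a-\alpha\eta)^2}{2\alpha}-a\eta\ge D^\circ_\infty-\frac\alpha2\eta^2 .
\]
By \eqref{eq:balance} and Lemma \ref{lem:equiv}, $C_b^\star(\delta,S)\le M_S(\delta)+\frac\alpha2\eta^2+o(1)$. Since $\eta$ can be taken arbitrarily small, the proof is complete.\qed

\begin{thebibliography}{99}

\bibitem{BGTZ} E.~Bayraktar, G.~Guo, W.~Tang and Y.~P.~Zhang, \emph{Systemic robustness: a mean-field particle system approach}, arXiv:2212.08518.

\bibitem{BH} T.~Blore and B.~Hambly, \emph{Quantitative stability of physical solutions to the supercooled Stefan problem with blow-ups}, arXiv:2612.35416.

\bibitem{CJS} P.~Cardaliaguet, J.~Jackson and P.~E.~Souganidis, \emph{Mean field control with absorption}, arXiv:2509.07877.

\bibitem{CRR} C.~Cuchiero, C.~Reisinger and S.~Rigger, \emph{Optimal bailout strategies resulting from the drift controlled supercooled Stefan problem}, arXiv:2111.01783.

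\bibitem{CRS} C.~Cuchiero, S.~Rigger and S.~Svaluto-Ferro, \emph{Propagation of minimality in the supercooled Stefan problem}, Ann. Appl. Probab. \textbf{33} (2023).

\bibitem{DNS} F.~Delarue, S.~Nadtochiy and M.~Shkolnikov, \emph{Global solutions to the supercooled Stefan problem with blow-ups: regularity and uniqueness}, Probab. Math. Phys. \textbf{3} (2022).

\bibitem{GNS} Y.~Guo, S.~Nadtochiy and M.~Shkolnikov, \emph{Cascade equation for the discontinuities in the Stefan problem with surface tension}, arXiv:2410.15249.

\bibitem{GY} Y.~Guo and Q.~Yan, \emph{Optimal loss allocation and reflected free boundaries in systemic risk}, arXiv:2608.18113.

\bibitem{HJ} B.~Hambly and P.~Jettkant, \emph{Control of McKean--Vlasov SDEs with contagion through killing at a state-dependent intensity}, arXiv:2310.15854.

\bibitem{HLS} B.~Hambly, S.~Ledger and A.~S{\o}jmark, \emph{A McKean--Vlasov equation with positive feedback and blow-ups}, Ann. Appl. Probab. \textbf{29} (2019).

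\bibitem{LZ} A.~L{\o}kka and M.~Zervos, \emph{Optimal dividend and issuance of equity policies in the presence of proportional costs}, Insurance Math. Econom. \textbf{42} (2008).

\bibitem{Mu} S.~Mu\~noz, \emph{Free boundary regularity and well-posedness of physical solutions to the supercooled Stefan problem}, arXiv:2506.18741.

\bibitem{NS} S.~Nadtochiy and M.~Shkolnikov, \emph{Particle systems with singular interaction through hitting times: application in systemic risk modeling}, Ann. Appl. Probab. \textbf{29} (2019).

\bibitem{Ol} O.~A.~Oleinik, \emph{A method of solution of the general Stefan problem}, Soviet Math. Dokl. \textbf{1} (1960).

\bibitem{TT} W.~Tang and L.-C.~Tsai, \emph{Optimal surviving strategy for drifted Brownian motions with absorption}, Ann. Probab. \textbf{46} (2018).

\bibitem{Ve} A.~Yu.~Veretennikov, \emph{On strong solutions and explicit formulas for solutions of stochastic integral equations}, Math. USSR Sb. \textbf{39} (1981).

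\end{thebibliography}

\end{document}
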